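# Three Classes Suffice: Near-Optimal Ordinal Completion of Gaussian Low-Rank Matrices as the Noise Vanishes

Claude

*Autonomous unpublished manuscript*

**Abstract.** In ordinal matrix completion, a sampled entry of a low-rank matrix is perturbed by noise of level $\sigma$, and only the interval containing the result is recorded. Worst-case guarantees for nuclear norm penalized maximum likelihood deteriorate exponentially in $1/\sigma$. We show that for a matrix with independent Gaussian factors the rate improves as the noise vanishes, provided there are at least three classes.

Let $M$ be the larger dimension, $r$ the number of factors and $n$ the sample size, at most the number of entries. Suppose that $r$ exceeds a fixed power of $\log M$, and that the ratio of rank to stable rank and the non-uniformity of the sampling are bounded. For the ordered logit and probit models with fixed thresholds, and all $0\le\sigma\le1$, the mean absolute error of the estimator is at most
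$$\sqrt{\sigma rM/n}+rM/n$$
times a large power of $\log M$. At $\sigma=0$ the estimator minimizes the nuclear norm among bounded matrices that agree with the labels. A lower bound shows that this rate is optimal up to the logarithmic factor. With two classes and the threshold at the mean, every estimator has error of order at least $\min\{r^{-1/2},r^{1/4}\sqrt{M/n}\}$, whatever $\sigma\in[0,1]$.

**Keywords:** low rank matrix estimation; matrix completion; ordinal data; quantization.

## 1. Introduction

Ratings, grades and survey answers are ordered labels, and most of them are usually missing. A standard model explains them by a latent low-rank matrix. Noise is added to an entry, and the result is compared with a few thresholds. The aim is to recover the latent matrix from a sample of labels. For real-valued observations, nuclear norm methods solve the corresponding problem at nearly optimal rates [5, 13].

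Davenport, Plan, van den Berg and Wootters [8] introduced the binary version, and Cai and Zhou [4] treated non-uniform sampling. Klopp, Lafond, Moulines and Salmon [14], whose paper is our starting point, studied penalized maximum likelihood on finite alphabets. The leading term of their bound on the mean squared error is
$$\frac{L_\gamma^2}{K_\gamma^2}\,\frac{rM\log M}{n}.\tag{1}$$
Here $L_\gamma$ bounds the score, and $K_\gamma$ measures the least curvature of the model over the range $[-\gamma,\gamma]$ of the entries. Related bounds appear in [3, 6], and the logarithm was removed in the binary case in [1].

These results leave a basic question open. As the noise level $\sigma$ tends to zero, $K_\gamma$ becomes exponentially small, so (1) is useless for the most reliable labels. In the worst case this cannot be repaired by adding classes, since two constant matrices in the same cell give the same noiseless data. Noise is therefore often regarded as necessary [8], or supplied by dithering [9]. Is it necessary for typical matrices, such as the random ones simulated in [14]? And does "agree / no opinion / disagree" offer anything beyond "yes / no"?

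We answer both questions for matrices with Gaussian factors, at least polylogarithmic rank and a stable rank comparable to the rank. With three or more classes, the estimator of [14], suitably tuned, has mean absolute error $\sqrt{\sigma rM/n}+rM/n$ up to logarithms. This holds uniformly over $0\le\sigma\le1$, and no estimator does better. No curvature constant appears, and the error decays like $1/n$ when $\sigma\le rM/n$. With two classes split at the mean, the error cannot decay faster than $n^{-1/2}$, even if the noise level is chosen freely in $[0,1]$.

The number three has a simple explanation. Let $\Delta$ be a possible estimation error. We show that the average of $\Delta_{kl}^2$ over the entries with true value $x$ behaves, after a truncation, like a *quadratic polynomial in $x$*. Agreement with the labels forces this nonnegative polynomial to be small at each threshold. A nonnegative quadratic can have one zero, but if it has two it vanishes identically.

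Some earlier ideas are close to ours. Errors of order $1/n$ are classical for consistent reconstruction with known measurement vectors [10, 11]. Here both factors are unknown, and the informative entries are selected by the matrix itself. Nuclear norm fitting of ordinal labels goes back to maximum-margin matrix factorization [17], and [18] bounds the error of low-rank matrices in predicting labels. Liu et al. [15] study completion from the exactly observed entries above a threshold. Our equidistribution estimates are in the spirit of work on the Gap-Hamming problem and on random equators [7, 12].

Section 2 contains the upper bound, the lower bounds and the geometric result behind the upper bound. Section 3 comments on computation. The proofs are in Section 4.

### Notations

Matrices have size $m_1\times m_2$. We put $M=\max(m_1,m_2)$, $m=\min(m_1,m_2)$ and $d=m_1+m_2$. The nuclear, operator and Frobenius norms are $\|\cdot\|_*$, $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise, and $\|\cdot\|$ is the Euclidean norm of a vector. Scalar functions act on matrices entrywise. The matrix of ones is $J$, and $\varphi$ is the standard normal density. Positive constants $c,C$ may change from line to line. They depend only on the quantities $T$ and $g$ of H1 below.

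## 2. Main results

### 2.1. Ordinal matrix completion

Fix thresholds $-\infty=t_0<t_1<\dots<t_{p-1}<t_p=+\infty$. Given the unknown matrix $\bar X$, positions $\omega_1,\dots,\omega_n$ are drawn independently from a distribution $(\pi_{kl})$. The labels are
$$Y_i=j\quad\text{if}\quad t_{j-1}<\bar X_{\omega_i}+\sigma e_i\le t_j .$$
The $e_i$ are i.i.d. with density $g$ and independent of $\bar X$ and the positions. Let $f^j(x)$ be the probability of label $j$ at an entry of value $x$. For $\sigma>0$ this is the model of [14] with one latent matrix and a cumulative link.

**H1.** We have $0\le\sigma\le1$. For some $T\ge1$, the finite thresholds lie in $[-T,T]$ and are at least $1/T$ apart. The density $g$ is positive and continuously differentiable. The function $\psi=g'/g$ is strictly decreasing, and $|\psi|$ grows at most linearly.

The logistic and normal densities satisfy H1.

**H2.** We have $\bar X=\eta J+UAV^\top$ with $|\eta|\le T$. The matrices $U\in\mathbb R^{m_1\times r}$ and $V\in\mathbb R^{m_2\times r}$ are independent, with i.i.d. standard normal entries. The matrix $A$ is deterministic and diagonal, with $\|A\|_F=1$ and $\|A\|_{\rm op}^2\le\kappa/r$.

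Thus $\kappa\ge1$ bounds the ratio of $r$ to the stable rank of $A$. The smallest singular value of $A$ is unrestricted.

**H3.** For some $\mu\ge1$, we have $1/\mu\le m_1m_2\pi_{kl}\le\mu$ for all $k,l$.

The sampling distribution is unknown and may depend on $\bar X$.

For $\sigma>0$, we consider the estimator of [14],
$$\hat X\in\operatorname*{argmin}_{\|X\|_\infty\le\gamma}\Big\{-\frac1n\sum_{i=1}^n\log f^{Y_i}(X_{\omega_i})+\lambda\|X\|_*\Big\}.\tag{2}$$
For $\sigma=0$, the likelihood becomes a constraint:
$$\hat X\in\operatorname*{argmin}_{\|X\|_\infty\le\gamma}\big\{\|X\|_*:\ t_{Y_i-1}\le X_{\omega_i}\le t_{Y_i}\text{ for all }i\big\}.\tag{3}$$

**Theorem 1.** *Assume H1–H3 and $p\ge3$. There is a constant $C_0=C_0(T,g)$ such that the following holds. Let $\gamma\ge T+4\sqrt{\log d}$ and $L\ge C_0\kappa\mu\gamma\log d$. Suppose that $L^{90}\le r\le m$ and $n\le m_1m_2$. If $\sigma>0$, take*
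$$\lambda=\frac{L}{n\sigma}\sqrt{\frac{n\sigma+M}{m}}.$$
*Then, with probability at least $1-d^{-2}$, every solution $\hat X$ satisfies*
$$\frac{\|\hat X-\bar X\|_1}{m_1m_2}\le L^{133}\left(\sqrt{\frac{\sigma rM}{n}}+\frac{rM}{n}\right).$$

*Proof.* See Section 4.1. ∎

**Remark.** If $\kappa$ and $\mu$ are bounded and $\gamma=T+4\sqrt{\log d}$, one may take $L=\log^2d$ for large $d$. The estimator does not use $r$, $A$ or $\eta$. The exceptional event adds at most $C\gamma/d$ to the expected error, by the Cauchy–Schwarz inequality, so the same rate holds in expectation.

In comparison, (1) gives the mean absolute error $(L_\gamma/K_\gamma)\sqrt{rM\log M/n}$. Lemma 5 below shows that $K_\gamma\le C\sigma^{-2}\exp(-c/\sigma)$. Under H2, the exponentially large factor is therefore replaced by $\sqrt\sigma$, until the error reaches $rM/n$.

**Remark.** The powers of $L$ have not been optimized, and the result should be read asymptotically. It does not cover bounded rank. We also do not claim the same rate in Frobenius norm, because our argument does not exclude large errors on a few rows or columns.

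### 2.2. Lower bounds

In this subsection the sampling is uniform and $A=I_r/\sqrt r$. Define the Bayes risk
$$\mathcal R=\inf_{\tilde X}\ \mathbb E\,\frac{\|\tilde X-\bar X\|_1}{m_1m_2}.$$
The infimum is over all estimators, including those that know the law of $\bar X$.

**Theorem 2.** *Assume H1, H2 and $p\ge2$. If $C\log d\le r\le m/C$, then*
$$\mathcal R\ge c\min\Big\{1,\ \sqrt{\frac{\sigma rM}{n}}+\frac{rM}{n}\Big\}.$$

Hence Theorem 1 is optimal, up to logarithms, jointly in the noise level, rank, dimensions and sample size. For two classes there is a further obstruction.

**Theorem 3.** *Under the conditions of Theorem 2, let $p=2$ and $\eta=t_1$. Then, with the convention $1/0=\infty$,*
$$\mathcal R\ge c\min\Big\{\frac1{\sqrt r},\ \sqrt{\frac{M}{\sigma n}}\Big\}.$$
*Moreover, $\mathcal R\ge c\min\{r^{-1/2},\,r^{1/4}\sqrt{M/n}\}$ for every $\sigma\in[0,1]$.*

*Proof of Theorems 2 and 3.* See Section 4.3. ∎

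Once $n$ exceeds $r^{3/2}M$ by a sufficient logarithmic factor, three noiseless classes are thus better than these two classes at any noise level in $[0,1]$. In particular, Theorem 1 is false for $p=2$.

### 2.3. Two thresholds detect every perturbation of low complexity

The *cost* of a factorization $\Delta_{kl}=\langle a_k,b_l\rangle$, in any dimension, is
$$\Big(\sum_k\|a_k\|\Big)\Big(\sum_l\|b_l\|\Big).$$
The next result takes the place of restricted strong convexity.

**Theorem 4.** *Let $Z=UAV^\top$ be as in H2. Suppose that $L\ge C_0\kappa\log d$, $L^{90}\le r\le m$ and $n\le m_1m_2$. Fix $z_1,z_2\in[-3T,3T]$ with $z_2-z_1\ge1/T$. Let $\omega_1,\dots,\omega_n$ be uniform positions, and let $\mathcal K\subset\{1,\dots,n\}$ contain each index with probability $\pi_0\ge1/L$. All these choices are independent of one another and of $Z$.*

*With probability at least $1-d^{-4}$, the following holds for every matrix $\Delta$ that has a factorization of cost at most $L\sqrt r\|\Delta\|_1$ and satisfies*
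$$\|\Delta\|_\infty\le L,\qquad\epsilon:=\frac{\|\Delta\|_1}{m_1m_2}\ge L^{105}\frac{rM}{n}.$$
*For at least $L^{-87}n\epsilon$ indices $i\in\mathcal K$, there are $z\in\{z_1,z_2\}$ and $\xi\in\{-1,1\}$ such that*
$$0\le\xi(z-Z_{\omega_i})\le1/L,\qquad\xi(Z_{\omega_i}+\Delta_{\omega_i}-z)\ge L^{-44}\epsilon.\tag{4}$$

*Proof.* See Section 4.2. ∎

Condition (4) says that the entry starts near a threshold and is pushed across it with a margin. The perturbation may depend on $Z$ and on the sample.

## 3. Implementation

Problem (2) is convex by Lemma 5. Problem (3) is a semidefinite program, a zero-margin relative of the method of [17], and its only tuning parameter is $\gamma$. Exact optimization is unnecessary. The proof uses only that $\hat X$ is feasible and that its objective is no larger than that of $\bar X$. The sup-norm constraint is used in the proof, and we make no claim for the unconstrained program.

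## 4. Proofs of main results

The constant $C_0$ is chosen last, so $L$ exceeds any fixed multiple of $\log d$ that arises. Let $u_k$ and $v_l$ be the rows of $U$ and $V$. Then $Z_{kl}=\langle Au_k,v_l\rangle=\langle u_k,Av_l\rangle$. Put
$$\mathcal G=\big\{u\in\mathbb R^r:\ \big|\|Au\|-1\big|\le\sqrt{L/r}\big\}.$$
The map $u\mapsto\|Au\|$ is $\sqrt{\kappa/r}$-Lipschitz and has Gaussian mean square one. Hence $\mathcal G$ has Gaussian measure at least $1-d^{-10}$. Let $E_i$ be the matrix with a single one at $\omega_i$.

For $\sigma>0$ and a small constant $c_1$, define
$$\ell_j=-\sigma\log f^j,\qquad\varpi(x)=\sum_{j=1}^{p-1}\exp(-c_1|x-t_j|/\sigma),$$
$$\Sigma=\sum_{i=1}^n\ell_{Y_i}'(\bar X_{\omega_i})E_i,\qquad\lambda_0=n\sigma\lambda=L\sqrt{(n\sigma+M)/m}.$$

### 4.1. Proof of Theorem 1

We work on the events of Lemmas 6 and 7 below. Put $\Delta=\hat X-\bar X$, $D=\|\Delta\|_1$ and $\epsilon=D/(m_1m_2)$. By Lemma 6(a), $\bar X$ is feasible and $\|\Delta\|_\infty\le2\gamma\le L$. This proves the theorem if $n<L^{105}rM$.

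Assume therefore that $n\ge L^{105}rM$, which gives $m\ge L^{105}r$. We may also assume that $\epsilon\ge L^{105}rM/n$. In particular, $\epsilon\ge2\gamma r/m$.

**Step 1: the error has low cost.** Take $Q_1,Q_2$ from Lemma 6. Put $P_a=Q_aQ_a^\top$ and $\Delta_\perp=(I-P_1)\Delta(I-P_2)$, so that
$$\Delta=\Delta P_2+P_1\Delta-P_1\Delta P_2+\Delta_\perp.\tag{5}$$
Apply Lemma 6(c) to each row and each column of $\Delta$. With subscripts denoting rows, this gives
$$\sum_k\|(\Delta Q_2)_k\|\le CD\sqrt{\frac{\log d}{m_2}},\qquad\sum_l\|(\Delta^\top Q_1)_l\|\le CD\sqrt{\frac{\log d}{m_1}}.\tag{6}$$
Set $D_*=D\sqrt{r\log d/(m_1m_2)}$. By (6) and Lemma 6(b),
$$\|P_1\Delta P_2\|_*\le\sum_k\|(Q_1)_k\|\,\|(\Delta Q_2)_k\|\le CD_*.$$
Since $\bar X=P_1\bar XP_2$, it follows that
$$\|\hat X\|_*\ge\|P_1\hat XP_2\|_*+\|\Delta_\perp\|_*\ge\|\bar X\|_*-CD_*+\|\Delta_\perp\|_*.\tag{7}$$
If $\sigma=0$, we conclude that $\|\Delta_\perp\|_*\le CD_*$.

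If $\sigma>0$, let
$$\mathcal B=\sum_i\big[\ell_{Y_i}(\hat X_{\omega_i})-\ell_{Y_i}(\bar X_{\omega_i})\big]-\langle\Sigma,\Delta\rangle,$$
which is nonnegative by convexity. Lemma 7, (5) and (6) give
$$|\langle\Sigma,\Delta\rangle|\le C\lambda_0D_*+\tfrac12\lambda_0\|\Delta_\perp\|_*.$$
Comparing the objectives of $\hat X$ and $\bar X$ and using (7), we obtain
$$\mathcal B+\tfrac12\lambda_0\|\Delta_\perp\|_*\le C\lambda_0D_*.\tag{8}$$
So $\|\Delta_\perp\|_*\le CD_*$ in this case too.

Each term of (5) has a factorization of cost at most $CD\sqrt{r\log d}$. For the first two terms, use (6) and Lemma 6(b). For the last two, the singular value decomposition factorizes any $X$ at cost at most $\sqrt{m_1m_2}\|X\|_*$. Rescale each factorization so that its two sums of norms are equal, and concatenate the four. This factorizes $\Delta$ at cost at most $CD\sqrt{r\log d}\le L\sqrt rD$.

**Step 2: a uniform subsample.** By H3, we can generate $\omega_i$ by tossing an independent coin with success probability $1/\mu$. On success we use an independent uniform position. On failure we draw from the remaining part of $(\pi_{kl})$.

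Let $\mathcal K$ consist of the successes with $|e_i|\le1/(2T)$. Each index is kept with the same probability $\pi_0\ge c/\mu\ge1/L$. Theorem 4 applies to the uniform positions, which coincide with the observed ones on $\mathcal K$.

**Step 3: conclusion.** Suppose first that $\sigma=0$, and take $z_j=t_j-\eta$ for $j=1,2$. Almost surely no entry of $\bar X$ equals a threshold. An index satisfying (4) then violates a constraint of (3). Thus $\epsilon\ge L^{105}rM/n$ is impossible on the event of Theorem 4.

Suppose now that $\sigma>0$, and take $z_j=t_j-\eta+b$ with $|b|\le\sigma/(4T)$. By Fubini's theorem and Markov's inequality, with probability at least $1-2d^{-4}$ the conclusion of Theorem 4 holds for at least half of these shifts $b$.

If $i\in\mathcal K$ satisfies (4) at $z_j$, then
$$|\bar X_{\omega_i}+\sigma e_i-t_j|\le\frac1L+\frac1{4T}+\frac1{2T}<\frac1T.$$
Hence $Y_i\in\{j,j+1\}$, and $\ell''_{Y_i}(t_j+b)\ge c/\sigma$ by Lemma 5. Taylor's formula, with integration over the segment between $\bar X_{\omega_i}$ and $\hat X_{\omega_i}$, now gives
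$$\mathcal B=\sum_i\int\ell_{Y_i}''(x)\,|\hat X_{\omega_i}-x|\,dx\ge\frac c\sigma\cdot\frac{\sigma}{4T}\cdot L^{-87}n\epsilon\cdot L^{-44}\epsilon.$$
Together with (8), this yields
$$\epsilon\le CL^{131}\,\frac{\lambda_0\sqrt{rm_1m_2\log d}}{n}\le L^{133}\,\frac{\sqrt{rM(n\sigma+M)}}{n},$$
which implies the stated bound. The failure probabilities add up to at most $d^{-2}$. ∎

**Lemma 5.** *Assume H1 and $\sigma>0$.*

*(i) Each $\ell_j$ is convex. If $1\le j<p$ and $|x-t_j|\le\sigma$, then $\ell_j''(x)$ and $\ell_{j+1}''(x)$ are at least $c/\sigma$.*

*(ii) If $Y$ has law $(f^j(x))_j$, then $\mathbb E\ell_Y'(x)=0$ and $\mathbb E|\ell_Y'(x)|^k\le k!\,C^k\varpi(x)$ for $k\ge2$. In particular, the Fisher information of one label satisfies $\mathcal I(x)\le C\sigma^{-2}\varpi(x)$.*

*Proof.* Put $a=(t_{j-1}-x)/\sigma$ and $b=(t_j-x)/\sigma$. Let $\bar\psi$ be the mean of $\psi(e_1)$ given $a<e_1\le b$. Differentiation gives $\ell_j'(x)=\bar\psi$ and
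$$\sigma f^j(x)\,\ell_j''(x)=g(b)\big(\bar\psi-\psi(b)\big)+g(a)\big(\psi(a)-\bar\psi\big),$$
where an infinite endpoint contributes zero. Both terms are nonnegative. Since $b-a\ge1/T$, for $|b|\le1$ we have
$$\bar\psi-\psi(b)\ge\int_{b-1/T}^b\big(\psi-\psi(b)\big)g\ge c.$$
The same argument applies at the left endpoint. This proves (i).

For (ii), note that $\ell_Y'(x)=\mathbb E[\psi(e_1)\mid Y]$. A log-concave density has exponential tails, so $\psi(e_1)$ is centered and subexponential. Let $j_0$ be the noiseless label of $x$ and $\alpha=\mathbb P(Y\ne j_0)$. Then $\sqrt\alpha\le C\varpi(x)$.

The claim is immediate if $\alpha>1/2$. Otherwise, the event $Y\ne j_0$ contributes at most $k!\,C^k\sqrt\alpha$ by the Cauchy–Schwarz inequality. On its complement, centering gives
$$|\ell_{j_0}'(x)|\le2\,\mathbb E\big[|\psi(e_1)|;\,Y\ne j_0\big]\le C\sqrt\alpha.\qquad∎$$

**Lemma 6.** *Under the conditions of Theorem 1, the following holds with probability at least $1-d^{-3}$.*

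*(a) All $u_k,v_l$ lie in $\mathcal G$, and $\|\bar X\|_\infty\le\gamma$.*

*If $m\ge Lr$, there are also matrices $Q_a\in\mathbb R^{m_a\times(r+1)}$, $a=1,2$, with orthonormal columns, whose ranges contain the column and row spaces of $\bar X$ respectively, and:*

*(b) every row of $Q_a$ has norm at most $C\sqrt{r/m_a}$;*

*(c) $\|Q_a^\top x\|\le C\sqrt{\log d/m_a}\,(\|x\|_1+r\|x\|_\infty)$ for all $x$;*

*(d) if $\sigma>0$, the row sums of $\varpi(\bar X)$ are at most $C(\sigma m_2+\log d)$, and its column sums are at most $C(\sigma m_1+\log d)$.*

*Proof.* Given $u_k\in\mathcal G$, the entries of row $k$ are i.i.d. normal with mean $\eta$ and standard deviation in $[0.9,1.1]$. The normal tail bound gives (a). The variables $\varpi(\bar X_{kl})$ are bounded by $C$ and have conditional mean at most $C\sigma$. Bernstein's inequality gives (d) for rows, and columns are symmetric.

Let $\bar V=[V,\mathbf 1]$ and $Q_2=\bar V(\bar V^\top\bar V)^{-1/2}$. Standard Gaussian singular value bounds give $\bar V^\top\bar V\succeq m_2I/4$ and $\max_l\|v_l\|\le C\sqrt r$. This proves (b).

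By the same bounds and a union bound, every submatrix of $r$ rows of $V$ has operator norm at most $C\sqrt{r\log d}$. Sort the coordinates of $x$ by decreasing magnitude and split them into groups of size $r$. The Euclidean norms of the groups sum to at most $\sqrt r\|x\|_\infty+\|x\|_1/\sqrt r$. Together with $|\mathbf 1^\top x|\le\|x\|_1$, this proves (c). The construction of $Q_1$ is the same. ∎

**Lemma 7.** *Let $\sigma>0$. Given factors satisfying (a)–(d), with probability at least $1-d^{-3}$,*
$$\|\Sigma\|_{\rm op}\le\frac{\lambda_0}2,\qquad\max_k\|(\Sigma Q_2)_k\|\le\lambda_0\sqrt{\frac r{m_1}},\qquad\max_l\|(\Sigma^\top Q_1)_l\|\le\lambda_0\sqrt{\frac r{m_2}}.$$

*Proof.* We use [21, Theorem 6.2]. Let $X_i$ be independent, centered, symmetric $N\times N$ matrices with $\mathbb EX_i^k\preceq\frac12k!\,R^{k-2}B_i$ for $k\ge2$, and put $v=\|\sum_iB_i\|_{\rm op}$. Then
$$\mathbb P\Big(\lambda_{\max}\Big(\sum_iX_i\Big)\ge x\Big)\le N\exp\Big(-\frac{x^2}{2(v+Rx)}\Big).$$

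For the symmetric dilations of the summands of $\Sigma$, Lemmas 5(ii) and 6(d) allow $R=C$ and $v\le C\mu(n\sigma/m+\log d)$. Here we used H3 and $n\le m_1m_2$. This gives the first bound.

For a row of $\Sigma Q_2$, they allow $R=C\sqrt{r/m_2}$ and $v\le C\mu(r/m_2)(n\sigma/m_1+\log d)$. All such rows therefore have norm at most
$$L\sqrt{r/m_2}\,\sqrt{n\sigma/m_1+1}\le\lambda_0\sqrt{r/m_1}.$$
The third bound is symmetric. ∎

### 4.2. Proof of Theorem 4

Put
$$\vartheta=L^{-30},\qquad\zeta=L^{-42},\qquad s=\lfloor r/L^{33}\rfloor,\qquad\mathcal S=\{-1,0,1\}^{3s}.$$
Note that $d\ge r\ge L^{90}$. For a sign $\xi$ and a power of two $h\in[1/d,1/L]$, define
$$W_h^\xi(x)=\frac1{2h\varphi(x)}\sum_{j=1}^2\mathbf 1\{0\le\xi(z_j-x)\le h\},\qquad\widehat W_h^\xi=\frac{m_1m_2}{n\pi_0}\sum_{i\in\mathcal K}W_h^\xi(Z_{\omega_i})E_i.$$
Thus $W_h^\xi\varphi$ is the uniform density on two bands, each on one side of a threshold. If $S$ is a zero-one matrix, the number of indices $i\in\mathcal K$ with $S_{\omega_i}=1$ and $Z_{\omega_i}$ in these bands is at least
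$$\frac{c\,nh}{Lm_1m_2}\,\langle\widehat W_h^\xi,S\rangle.\tag{9}$$

Lemma 8 below constructs functions $w_h^\xi$ on the whole real line with
$$c\le w_h^\xi\le C,\qquad|w_h^+-w_h^-|\le Ch.\tag{10}$$
Say that $S$ is *coded by* $F:\mathcal S^2\to[-1,1]$ if $S_{kl}=F(x_k,x_l')$ for some words $x_k,x_l'\in\mathcal S$. Lemma 9 shows that, with high probability, all matrices coded by a given $F$ satisfy
$$\big|\langle\widehat W_h^\xi-w_h^\xi(Z),S\rangle\big|\le C\zeta\|S\|_1+L^{16}\,\frac{rM}{n}\,\frac{m_1m_2}{h}.\tag{11}$$

We need only a few functions $F$. Split the words $x,x'$ into three parts of length $s$, and let $N^1,N^2,N^3$ be the inner products of corresponding parts. Let clip denote the projection onto $[-1,1]$, and set
$$\Theta^j=\mathbf 1\{|N^3|\le5\sqrt{sL}\}\ \mathrm{clip}\Big(\frac{N^j}{7\sqrt{sL}}\Big),\qquad j=1,2.$$
Our functions are
$$\mathbf 1\{\pm N^1\ge j\}\ \ (1\le j\le s),\qquad\mathbf 1\{x\ne0,\ x'\ne0\},\qquad\tfrac12\Theta^1(\Theta^2\pm1).$$
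By Lemma 9 and a union bound, (11) holds for all of them, and all $h$ and $\xi$, with probability at least $1-d^{-4}$.

Fix such an outcome and a matrix $\Delta$ as in the theorem. Write $D=\|\Delta\|_1$. The last term of (11) is then at most $L^{-89}D/h$.

**Step 1: choice of a block.** Take the given factorization of $\Delta$. Sort the rows by decreasing $\|a_k\|$ and split them into consecutive groups of sizes $1,2,4,\dots$, the last possibly incomplete. In a group $R_1$ we have $\|a_k\|\le\sum_{k'}\|a_{k'}\|/|R_1|$. Treat the columns in the same way.

There are at most $L^2$ blocks, so some block $B=R_1\times R_2$ satisfies
$$\sum_B|\Delta_{kl}|\ge\beta|B|,\qquad\text{where }\beta=\frac{D}{L^2|B|}.$$
We have $\epsilon/L^2\le\beta\le L$, and
$$\max_{R_1}\|a_k\|\,\max_{R_2}\|b_l\|\le\frac{L\sqrt rD}{|B|}=L^3\sqrt r\,\beta.$$

**Step 2: sketches.** By Grothendieck's inequality, a matrix of inner products of vectors of norm at most one lies in twice the convex hull of the rank-one sign matrices. See [19] for its use in matrix completion. Hence, with $\Gamma=2L^3\sqrt r\beta$, the restriction of $\Delta$ to $B$ is the expectation of $\Gamma$ times a random rank-one sign matrix.

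Following Maurey's sampling argument, let a *sketch* $\tilde\Delta$ be the average of $s$ independent copies of this random matrix, extended by zero outside $B$. Put $\delta=\Gamma\sqrt{L/s}$, so that
$$2L^{20}\beta\le\delta\le3L^{20}\beta.$$
By Hoeffding's inequality, a given entry in $B$ has $|\tilde\Delta_{kl}-\Delta_{kl}|>\delta$ with probability at most $2\exp(-L/2)$. In particular, there exists an *accurate* sketch, with error at most $\delta$ on all of $B$.

Any three sketches can be written as $\tilde\Delta^j=\delta N^j/\sqrt{sL}$ with suitable words. Rows outside $R_1$ and columns outside $R_2$ receive the zero word.

**Case 1: the entries of $B$ with $|\Delta_{kl}|>4\delta$ have total absolute value at least $\beta|B|/2$.**

On $B$ we have $|\Delta_{kl}|\le\Gamma\le\delta\sqrt d$. A dyadic decomposition gives a level $y\in[4\delta,L]$ and a sign $\xi$ such that at least $\beta|B|/(Ly)$ entries of $B$ satisfy $\xi\Delta_{kl}>y$.

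Take an accurate sketch and let $S=\mathbf 1\{\xi\tilde\Delta>3y/4\}$. This coded matrix equals one at all those entries, and $\xi\Delta>y/2$ on its support. Choose a power of two $h\in(y/(2L^2),y/L^2]$. It lies in $[1/d,1/L]$, and $h\|S\|_1\ge D/(2L^5)$.

Now (10) and (11) give $\langle\widehat W_h^\xi,S\rangle\ge c\|S\|_1$. By (9), at least $cn\epsilon L^{-6}$ indices of $\mathcal K$ fall in the bands and in the support of $S$. Each is pushed past its threshold by at least $y/2-h\ge\beta\ge\epsilon/L^2$. This proves the theorem in Case 1.

**Case 2: the entries of $B$ with $|\Delta_{kl}|\le4\delta$ have total absolute value at least $\beta|B|/2$.**

Fix an accurate sketch $\tilde\Delta^3$, and let $\chi=\mathbf 1_B\mathbf 1\{|\tilde\Delta^3|\le5\delta\}$. Then $\chi=1$ at the entries just described, and $|\Delta|\le6\delta$ wherever $\chi=1$.

Draw $\tilde\Delta^1$ and $\tilde\Delta^2$ independently, and put $\Theta=\mathbb E\Theta^1=\mathbb E\Theta^2$. These expectations are over the two sketches only. The matrix $\Theta$ is supported on $B$, with entries in $[-1,1]$. Where $\chi=1$, clipping occurs only if the sketch errs by more than $\delta$. Hence, entrywise,
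$$\Big|\Theta-\frac{\chi\Delta}{7\delta}\Big|\le2\exp(-L/2)\,\frac\Gamma\delta\le\frac1d.\tag{12}$$
It follows that $\|\Theta\|_1\ge cL^{-20}|B|$, and so $\|\Theta\|_F^2\ge cL^{-40}|B|$.

Choose a power of two $h\in(\beta\zeta/(2L),\beta\zeta/L]$. Then $1/d\le h\le\zeta$ and $h|B|\ge D/(2L^{45})$. For coded matrices supported on $B$, the right side of (11) is therefore at most $C\zeta|B|$.

Apply (11) to $\frac12\Theta^1(\Theta^2+\xi)$, average over the two sketches, and sum over $\xi$. Independence of the sketches and (10) give
$$\begin{aligned}\sum_\xi\langle\widehat W_h^\xi,\Theta(\Theta+\xi)\rangle&\ge\langle(w_h^++w_h^-)(Z),\Theta^2\rangle+\langle(w_h^+-w_h^-)(Z),\Theta\rangle-C\zeta|B|\\&\ge c\|\Theta\|_F^2-C(h+\zeta)|B|\\&\ge cL^{-40}|B|.\end{aligned}$$
All products here are entrywise. Since $|\Theta|\le1$, we also have
$$\Theta(\Theta+\xi)\le2\zeta\,\mathbf 1_B+2\cdot\mathbf 1\{\xi\Theta>\zeta\}.$$
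Moreover, (11) applied to $\mathbf 1_B$ gives $\langle\widehat W_h^\xi,\mathbf 1_B\rangle\le C|B|$. Thus, for one of the two signs,
$$\langle\widehat W_h^\xi,\mathbf 1\{\xi\Theta>\zeta\}\rangle\ge cL^{-40}|B|.$$

By (9), at least $cn\epsilon L^{-86}\ge n\epsilon L^{-87}$ indices of $\mathcal K$ fall in the bands and have $\xi\Theta>\zeta$. At these indices, (12) gives $\xi\Delta\ge7\delta(\zeta-1/d)\ge2\beta\zeta$. Each is pushed past its threshold by at least $2\beta\zeta-h\ge\beta\zeta\ge L^{-44}\epsilon$. ∎

It remains to prove (10) and (11). The next lemma is the only place where two distinct thresholds are needed.

**Lemma 8.** *There are functions $w_h^\xi$ satisfying (10) such that $\Phi=W_h^\xi-w_h^\xi$ obeys*
$$-C\le\Phi\le\frac Ch,\qquad\int|\Phi(x)|\exp(-x^2/8)\,dx\le C,\qquad\int x^j\Phi(x)\varphi(x)\,dx=0\quad(j=0,1,2).\tag{13}$$

*Proof.* The uniform law $\nu$ on $\{z_1,z_2\}$ has variance at least $1/(4T^2)$. For a small constant $c_2$, the signed measure $(\nu-2c_2\varphi\,dx)/(1-2c_2)$ therefore has mass one, bounded mean, and second central moment in $[c,C]$. Its moments up to order two are those of the uniform law on an interval $I\subset[-C,C]$ of length at least $c$. Set
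$$w=2c_2+\frac{(1-2c_2)\mathbf 1_I}{|I|\,\varphi}.$$
Then $w\varphi$ and $\nu$ have the same moments up to order two.

The corresponding moments of $W_h^\xi\varphi$ differ from these by $O(h)$. We remove the difference by adding to $w$ a quadratic polynomial with coefficients $O(h)$, multiplied by $\mathbf 1_{[-1,1]}$. Since $h\le1/L$, the resulting function $w_h^\xi$ has all the stated properties. ∎

**Lemma 9.** *Fix $\xi$, $h$ and $F:\mathcal S^2\to[-1,1]$. With probability at least $1-Cd^{-7}$, inequality (11) holds for all matrices coded by $F$.*

*Proof.* Consider a nonempty block $R_1\times R_2$ with words attached to its rows and columns. Call a row $k\in R_1$ *balanced* if
$$\Big|\sum_{l\in R_2}S_{kl}\Phi(Z_{kl})\Big|\le\zeta\sum_{l\in R_2}|S_{kl}|+\frac{L^{15}r}{h}.$$
Define balanced columns symmetrically.

Condition on a matrix $V$ satisfying Lemma 10 below. There are at most $j(27^sd)^{2j}$ choices of a block and its words with $|R_2|\le|R_1|=j$. For each choice, the rows are independent. The probability that all $j$ rows have $u_k\in\mathcal G$ and are unbalanced is therefore at most $(2\exp(-sL))^j$. The sum over all choices and all $j$ is at most $d^{-7}$.

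The same argument applies to columns when $|R_1|\le|R_2|$. Thus, with probability at least $1-Cd^{-7}$, every nonempty block has a balanced row or column for every choice of words. Starting from the full matrix, remove such rows or columns one at a time. This takes at most $d$ steps and counts each entry once. Hence
$$|\langle\Phi(Z),S\rangle|\le\zeta\|S\|_1+\frac{L^{15}rd}{h}.\tag{14}$$
Applying the same argument to $|F|$, we also get
$$\langle W_h^\xi(Z),|S|\rangle\le C\|S\|_1+\frac{L^{15}rd}{h}.\tag{15}$$

Now condition on $Z$. For fixed $S$, the variable $\langle\widehat W_h^\xi,S\rangle$ has mean $\langle W_h^\xi(Z),S\rangle$. It is a sum of independent terms bounded by $b=CLm_1m_2/(nh)$, and its variance is at most $b\langle W_h^\xi(Z),|S|\rangle$. By Bernstein's inequality, with probability at least $1-2\exp(-sLd)$, it differs from its mean by at most
$$\zeta\langle W_h^\xi(Z),|S|\rangle+\frac{3b\,sLd}{\zeta}.$$
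There are at most $27^{sd}$ coded matrices, so this holds for all of them with probability at least $1-d^{-7}$. The last term is at most $CL^{11}rd\,m_1m_2/(nh)$. Combining this with (14), (15), $d\le2M$ and $n\le m_1m_2$ gives (11). ∎

**Lemma 10.** *Let $\Phi$ satisfy (13), with $1/d\le h\le1/L$. With probability at least $1-d^{-7}$ over $V$, for every $\alpha\in[-1,1]^{m_2}$ the set*
$$\Big\{u\in\mathcal G:\ \Big|\sum_l\alpha_l\Phi(\langle Au,v_l\rangle)\Big|>\zeta\|\alpha\|_1+\frac{L^{15}r}{h}\Big\}$$
*has standard Gaussian measure at most $2\exp(-sL)$.*

*Proof.* We use a change of measure of the kind found in PAC-Bayesian margin bounds [16]. Consider the levels $y=\zeta,2\zeta,4\zeta,\dots$ up to $\|\Phi\|_\infty$. There are at most $C\log d$ of them. For each level put
$$N=N_y=\Big\lceil\frac{L^4(1+y)}{hy^2}\Big\rceil\le d^2.$$
Call a tuple $(u^1,\dots,u^N)\in\mathcal G^N$ *separated* if $|\langle Au^i,Au^j\rangle|\le\vartheta/2$ for all $i\ne j$. Let $\mathcal E$ be the number of columns $l$ with
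$$\Big|\frac1N\sum_{i=1}^N\Phi(\langle Au^i,v_l\rangle)\Big|>\frac y2.\tag{16}$$

Our choice of $N$ gives $(Nh)^{-1/2}+(Nh)^{-1}\le2y/L^2$. For a fixed separated tuple, Lemma 11 shows that (16) has probability at most $d^{-2}$. These events are independent over $l$, so $\mathbb E_V\exp(\mathcal E)\le2$. By Fubini's theorem and Markov's inequality, with probability at least $1-d^{-7}$ we have at every level
$$\int_{\text{separated tuples}}\exp(\mathcal E)\le2d^8.\tag{17}$$
The integral is with respect to standard Gaussian measure. Fix such a $V$.

Let $\mathcal A\subset\mathcal G$ be any set of Gaussian measure at least $\exp(-sL)$, and define
$$\bar\Phi_l=\mathbb E\big[\Phi(\langle Au,v_l\rangle)\mid u\in\mathcal A\big],\qquad n_y=\#\{l:|\bar\Phi_l|\ge y\}.$$
Draw $u^1,\dots,u^N$ independently from the Gaussian law conditioned on $\mathcal A$. By Lemma 12, the tuple is separated with probability at least $1-2/d$.

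Since $-C\le\Phi\le C/h$, each summand in (16) has second moment at most $C(1+|\bar\Phi_l|)/h$. If $|\bar\Phi_l|\ge y$, Bernstein's inequality shows that (16) fails with probability at most
$$2\exp\Big(-\frac{cNh\,\bar\Phi_l^2}{1+|\bar\Phi_l|}\Big)\le2\exp(-cL^4).$$
So the separated tuples with $\mathcal E\ge n_y$ have Gaussian measure at least $\frac12\exp(-NsL)$. Now (17) gives
$$n_y\le NsL+\log(4d^8)\le2NsL.$$
Summing over the levels,
$$\sum_l|\bar\Phi_l|\,\mathbf 1\{|\bar\Phi_l|\ge\zeta\}\le\sum_y2y\,n_y\le C\log d\cdot\frac{sL^5}{h\zeta}\le\frac{L^{15}r}{h}.$$
Consequently $|\sum_l\alpha_l\bar\Phi_l|\le\zeta\|\alpha\|_1+L^{15}r/h$ for every $\alpha$.

Split the set in the statement according to the sign of the sum. If either part had measure at least $\exp(-sL)$, taking it as $\mathcal A$ would contradict the last inequality. ∎

The three vanishing moments in (13) enter in the following lemma. They produce the exponent $3/2$ on $\vartheta$. An exponent greater than one is essential, because squaring the sketches in Case 2 costs a factor of order $1/\vartheta$, up to a fixed power of $L$.

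**Lemma 11.** *Let $\Phi$ satisfy (13). Let $G_1,\dots,G_N$ be centered and jointly normal, with standard deviations within $L^{-44}$ of one and correlations at most $\vartheta$ in absolute value. With probability at least $1-d^{-2}$,*
$$\Big|\frac1N\sum_i\Phi(G_i)\Big|\le\frac\zeta4+\frac{L}{\sqrt{Nh}}+\frac{L}{Nh}.$$

*Proof.* Put $q=2\lceil\log d\rceil$, and let $H_k$ be the orthonormal Hermite polynomials. Write $G_i=\tau_iG_i'$ with $G_i'$ standard normal. For at most $q$ distinct indices,
$$\Big|\mathbb E\prod_iH_{k_i}(G_i')\Big|\le\prod_i(q\vartheta)^{k_i/2}.\tag{18}$$
This is an argument of Taqqu [20]. The diagram formula bounds the left side by $\vartheta^{\sum_ik_i/2}\,\mathbb E\prod_iH_{k_i}(G)$, where $G$ is a single standard normal variable. Hölder's inequality and the hypercontractive bound $\|H_k(G)\|_{L^q}\le q^{k/2}$ then give (18).

Let $c_{k,j}(\tau)$ be the $k$th Hermite coefficient of $x\mapsto\Phi(\tau x)^j$, for $\tau\in[0.9,1.1]$. Cramér's inequality $|H_k(x)|\le C\exp(x^2/4)$ and (13) give
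$$|c_{k,j}(\tau)|\le C(C/h)^{j-1}.$$
For $k\le2$, we have $c_{k,1}(1)=0$. The derivative in $\tau$ of $H_k(x/\tau)\varphi(x/\tau)/\tau$ is then bounded by $C\exp(-x^2/8)$. Hence $|c_{k,1}(\tau_i)|\le CL^{-44}$ for $k\le2$.

Since $q\vartheta<1$, the joint density of at most $q$ of the $G_i'$, relative to the product normal law, is square integrable. We may therefore expand in Hermite polynomials and apply (18). For distinct indices this gives
$$\Big|\mathbb E\prod_i\Phi(G_i)^{j_i}\Big|\le\prod_ia_{j_i},$$
where
$$a_1=C\big(L^{-44}+(q\vartheta)^{3/2}\big)\le CL^{-87/2},\qquad a_j=C(C/h)^{j-1}\quad(j\ge2).$$

Let $x=C\max\{NL^{-87/2},\sqrt{N/h},1/h\}$. Then $Na_j\le x^j$ for all $j\ge1$. Expand the $q$th power of the sum and group the terms according to which indices coincide. There are at most $q^q$ patterns, so
$$\mathbb E\Big(\sum_i\Phi(G_i)\Big)^q\le(qx)^q.$$
By Markov's inequality, the sum exceeds $3qx$ in absolute value with probability at most $3^{-q}\le d^{-2}$. Since $Cq\le L$, the lemma follows. ∎

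**Lemma 12.** *Let $u,u'$ be independent standard normal vectors, each conditioned on a set $\mathcal A$ of measure at least $\exp(-sL)$. Then*
$$\mathbb P\big(|\langle Au,Au'\rangle|>\vartheta/2\big)\le2d^{-5}.$$

*Proof.* Suppose that, for some sign $\xi$, the event $\xi\langle Au,Au'\rangle>\vartheta/2$ has probability greater than $d^{-5}$. Put $a=\lceil2/\vartheta\rceil$, and take $a$ independent copies of each vector. By two applications of Jensen's inequality, the event holds for all $a^2$ pairs with probability at least $d^{-5a^2}$.

In that case, the two sums of copies divided by $\sqrt a$, say $\bar u$ and $\bar u'$, satisfy $\xi\langle\bar u,A^2\bar u'\rangle\ge1$. Without the conditioning, $\bar u$ and $\bar u'$ are independent standard normal vectors. With $\rho=r/\kappa$, they satisfy
$$\mathbb E\exp\Big(\frac\rho2\,\xi\langle\bar u,A^2\bar u'\rangle\Big)=\prod_j\Big(1-\frac{\rho^2A_{jj}^4}4\Big)^{-1/2}\le\exp(\rho/4).$$
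The unconditioned probability is thus at most $\exp(-\rho/4)$. Conditioning multiplies it by at most $\exp(2asL)$. Therefore
$$\frac\rho4\le2asL+5a^2\log d\le\frac{7r}{L^2},$$
which contradicts $\rho\ge r/L$. ∎

### 4.3. Proofs of Theorems 2 and 3

By symmetry we assume $m_1=M$. Put $\bar n=n/M$.

**Proof of Theorem 2.** With probability at least $1/2$,
$$r/2\le\|v_l\|^2\le2r\ \text{ for all }l,\qquad\|Vx\|_1\ge c\,m_2\|x\|\ \text{ for all }x.$$
The second property holds because symmetrization and contraction give
$$\mathbb E\sup_{\|x\|=1}\big|\|Vx\|_1-m_2\sqrt{2/\pi}\big|\le4\sqrt{m_2r}.$$
Reveal such a $V$ and condition on the positions. The rows are then independent, and at least half of them contain at most $2\bar n$ observations. Consider one such row.

Write its factor as $u=\sqrt{1-\tau^2}\,u'+\tau u''$, where $u',u''$ are independent standard normal vectors and $\tau\le1/2$. Reveal $u'$. An observed entry is $x+b$, where $x$ is known and has density at most $C$. The variable $b$ is centered normal, independent of $u'$, with variance at most $2\tau^2$. We bound the information in its label $Y$ in two ways.

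First, the entropy of a Bernoulli variable with parameter $\alpha$ is at most $2\sqrt{\min(\alpha,1-\alpha)}$. Applying this to each indicator $\mathbf 1\{Y>j\}$ gives
$$I(u'';Y\mid u')\le C\int_{\mathbb R}\mathbb P\big(|b+\sigma e_1|\ge|z|\big)^{1/2}dz\le C(\tau+\sigma).$$
Second, if $\sigma>0$, apply the Gaussian logarithmic Sobolev inequality to each function $b\mapsto f^j(x+b)$, as in [2]. Together with Lemma 5(ii), it gives
$$I(u'';Y\mid u')\le\tau^2\,\mathbb E\,\mathcal I(x+b)\le C\tau^2/\sigma.$$

The labels are independent given $u$. Their total information about $u''$, given $u'$, is therefore at most $C\bar n\min(\tau,\tau^2/\sigma)$. This is at most $r/8$ if
$$\tau=c\min\Big\{1,\ \max\big(\sqrt{\sigma r/\bar n},\ r/\bar n\big)\Big\}$$
with $c$ small enough.

Every ball of radius $\sqrt r/4$ has Gaussian measure at most $\exp(-r/2)$. By Fano's inequality, any estimator of $u''$ comes within this distance with probability at most $(r/8+\log2)/(r/2)\le1/2$.

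Given an estimate of the row, choose $\tilde u''$ so that the corresponding row is closest to it in $\ell_1$. The $\ell_1$ error of the original estimate is at least
$$\frac{\tau\,\|V(\tilde u''-u'')\|_1}{2\sqrt r}.$$
This exceeds $c\tau m_2$ with probability at least $1/2$. Summing over the rows proves the theorem. ∎

**Proof of Theorem 3.** Fix a row with factor $u$. Reveal $V$, the positions and $u/\|u\|$. The entries of the row are $t_1+Rx_l$. The $x_l=\langle u/\|u\|,v_l\rangle$ are known and are i.i.d. standard normal. The radius $R=\|u\|/\sqrt r$ is independent of the revealed variables. By Stirling's formula, its density is at least $c\sqrt r$ on $[1,1+2/\sqrt r]$.

If $\sigma=0$, the labels do not depend on $R$. If $\sigma>0$ and $R\ge1$, Lemma 5(ii) bounds the Fisher information about $R$ in an observation from column $l$ by
$$C(x_l/\sigma)^2\exp(-c_1|x_l|/\sigma).$$
This bound has expectation at most $C\sigma$. Hence, with probability at least $1/2$ over the revealed variables, the total Fisher information is at most $C\sigma\bar n$ for all $R\ge1$, and also $\sum_l|x_l|\ge m_2/2$.

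Take $\tau=c\min\{r^{-1/2},(\sigma\bar n)^{-1/2}\}$. On the event above, the laws of the labels under $R$ and $R+\tau$ have Hellinger distance at most $C\tau\sqrt{\sigma\bar n}$. Their total variation distance is thus at most $1/2$. By Le Cam's two-point argument, the two expected $\ell_1$ errors on the row add up to at least $\tau m_2/4$. Integrating over $R\in[1,1+1/\sqrt r]$ and summing over the rows gives $\mathcal R\ge c\tau$.

For the last assertion, use this bound when $\sigma\le r^{-1/2}$, and Theorem 2 when $\sigma>r^{-1/2}$. ∎
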